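# Sharp adaptive testing for constant volatility under leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the volatility in $dZ_t=\sigma_t\,dW_t$ is constant, given $n$ equidistant increments, against alternatives in which $\sigma$ may be any adapted process. For deterministic volatility of Hölder smoothness $\beta\le1$, Brutsche and Riepl found the exact minimax separation constant and attained it with a test that requires $\beta$. We determine the exact constant for adapted volatility, for every $0<\beta\le 1$. It is strictly larger: dependence of $\sigma$ on the driving noise multiplies the required sample size by exactly $2$ if $\beta\le1/4$, by $\frac12(1+\sqrt2)^{\sqrt2}$ if $\beta=1$, and by a factor given by a convex variational problem in between. One test, of level $\alpha$ in finite samples, attains the new constant without knowing either Hölder parameter. Without leverage, the same test attains the smaller constant, and it does so for every $\beta>0$.

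**Keywords:** Infill asymptotics, leverage, multiscale test, sharp adaptivity, stochastic volatility.

## 1 Introduction

This paper concerns the model
$$
dZ_t=\sigma_t\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1],\tag{1.1}
$$
where $W$ is an $(\mathcal F_t)$-Brownian motion and $\sigma$ is positive, continuous and adapted. From $\mathbf Z_n=(Z_0,Z_{1/n},\dots,Z_1)$ we wish to decide between
$$
H_0:\ \sigma\text{ is constant}\qquad\text{and}\qquad H_1:\ \sigma\text{ is not constant}.\tag{1.2}
$$
The volatility may depend on the past of $W$ in any way. We refer to such dependence as *leverage*.

The closest earlier work is Brutsche and Riepl (2026), who study (1.2) for deterministic $\sigma$ with the distance $\sup_t|\sigma_t^2/\|\sigma\|_{L^2}^2-1|$. Over Hölder classes $\mathcal H(\beta,L)$ they obtain the separation rate $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$. For $\beta\le1$ they also find the exact constant $c_*$, and attain it when $\beta$ is known. They leave stochastic volatility open (their Remark 3.8).

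We show that $c_*$ is no longer the right constant under leverage, and we find the right one, $c_{\rm lev}>c_*$, for all $0<\beta\le1$. Below $c_{\rm lev}\rho_n$ there are volatility processes whose paths all deviate from constancy and which no test detects. Above it, a single test detects every deviation, whatever the dynamics of $\sigma$ and without knowledge of $(\beta,L)$. This robustness costs nothing in the deterministic problem, where the test attains $c_*$ for all $\beta>0$ and $L>0$ at once.

Exact constants for testing in supremum norm go back to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001), whose scale-dependent calibration we combine with the chi-square statistics of Ingster (1993). Rohde (2011) suggested a supremum over kernels as a way to sharp adaptation in $\beta$. Tests that allow random volatility include Dette and Podolskij (2008) and Christensen, Hounyo and Podolskij (2018). Bibinger, Jirak and Vetter (2017) use pathwise Hölder hypotheses and obtain minimax rates for volatility change points. To our knowledge, an effect of leverage on the separation constant has not been identified before.

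Our lower bound uses three known ideas. The first is sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). The second is to hide a rare component by compensating for it in the remaining one, as in Hobson's (2013) fake diffusions and, in spirit, Kyle's (1985) insider model. The third is the embedding of Bass (1983).

Section 2 defines and calibrates the test. Section 3 states the minimax results, with the ideas of the main proofs. Section 4 evaluates the constants, and Section 5 contains the proofs.

## 2 A multiscale chi-square test for constant volatility

Put $X_k=n(Z_{k/n}-Z_{(k-1)/n})^2$ and $\hat c_n^2=n^{-1}\sum_{k=1}^nX_k$. Write $\bar X_B$ for the mean of the $X_k$ over an index set $B$, and call $B(i,\ell)=\{i\ell+1,\dots,(i+1)\ell\}$ a *block*. An adapted volatility can react to the noise, so the trace it leaves in the data has no fixed shape. We therefore use no kernel, and measure the energy in a *window* of $m_n=\lceil\sqrt{\log n}/\log\log n\rceil$ consecutive blocks:
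$$
\hat\Psi_n(i,\ell)=\frac\ell2\sum_{j=i}^{i+m_n-1}\Big(\frac{\bar X_{B(j,\ell)}}{\hat c_n^2}-1\Big)^2 .
$$
The normalization by $\hat c_n^2$ is that of Brutsche and Riepl. Let $\mathcal T_n$ consist of the pairs $(i,\ell)$ with $i\in\mathbb N_0$, $\ell\ge(\log n)^2$ a power of two, and $(i+m_n)\ell\le n$. For $n$ so large that $\mathcal T_n\neq\emptyset$, set
$$
\hat\Psi_n^*=\max_{(i,\ell)\in\mathcal T_n}\big(\hat\Psi_n(i,\ell)-2\log(n/\ell)\big),
$$
with $\hat\Psi_n^*=\infty$ if $\hat c_n=0$. Let $\kappa_n^\alpha$ be its $(1-\alpha)$-quantile under $\mathbb P_1$, the model with $\sigma\equiv1$. The test is
$$
T_n=\mathbf 1\{\hat\Psi_n^*>\kappa_n^\alpha\}.
$$
With cumulative sums, $\hat\Psi_n^*$ can be computed in $O(n)$ operations.

**Theorem 2.1 (Calibration).** *Let $\alpha\in(0,1)$. Under every constant volatility, $T_n$ rejects with probability at most $\alpha$. Moreover, $\kappa_n^\alpha\le C_\alpha\sqrt{\log n}$ for all large $n$.*

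The choice of $m_n$ makes the degrees of freedom cost only $O(\sqrt{\log n})$, while a window can still resolve any fixed shape.

## 3 Minimax optimality and sharp adaptivity

### 3.1 Pathwise deviations from constancy

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ contains the functions whose derivative of order $\lfloor\beta\rfloor$ is Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. Fix $J=[J_1,J_2]\subset(0,1)$ with $J_1<J_2$. Following Brutsche and Riepl, put
$$
d_J(\sigma)=\sup_{t\in J}\Big|\frac{\sigma_t^2}{\|\sigma\|_{L^2}^2}-1\Big|,\qquad
\mathcal A(\beta,L,r)=\Big\{\sigma:\ \frac{\sigma^2}{\|\sigma\|_{L^2}^2}\in\mathcal H(\beta,L),\ d_J(\sigma)\ge r\Big\}.
$$

Let $\mathcal M$ be the class of all models (1.1), on filtered spaces satisfying the usual conditions. Let $\mathcal M_0$ be the subclass in which $\sigma$ is independent of $W$. We regard $\{\sigma\in\mathcal A(\beta,L,r)\}$ as an event and bound the probability that it occurs while the test accepts. This covers state-dependent and rough volatility, whose Hölder constants are random. In our lower bound the event has probability one, so the results also hold if alternatives are required to lie in $\mathcal A(\beta,L,r)$ almost surely.

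### 3.2 Optimal power properties

Let $\psi_\beta$ minimize $\|\psi\|_{L^2(\mathbb R)}$ over $\psi\in\mathcal H(\beta,1)$ with $\psi(0)\ge1$. It has compact support (Leonov, 1999), and $\psi_\beta(u)=(1-|u|^\beta)_+$ for $\beta\le1$. The constant for deterministic volatility is
$$
c_*=\Big(\frac{4L^{1/\beta}}{(2\beta+1)\|\psi_\beta\|_{L^2}^2}\Big)^{\beta/(2\beta+1)}.
$$
For $\beta\le1$, let $\mathcal W$ be the set of measurable $w$ on $[0,1]$ with $0\le w\le\psi_\beta$. For $u\in[0,1]$ define
$$
A_w(u)=\Big(\int_0^uw^2\Big)^{1/2},\qquad e(u)=\Big(\int_0^\infty(\psi_\beta(u)-s^\beta)_+^2\,ds\Big)^{1/2},
$$
$$
F_w(u)=\int_u^1(\psi_\beta-w)^2+\big(A_w(u)+e(u)\big)^2 .
$$
The constant under leverage is
$$
c_{\rm lev}=\Big(\frac{4L^{1/\beta}}{(2\beta+1)E_\beta}\Big)^{\beta/(2\beta+1)},\qquad E_\beta=\inf_{w\in\mathcal W}\max_{0\le u\le1}F_w(u).\tag{3.1}
$$

**Proposition 3.1 (Value of the constant).** *For $0<\beta\le1$,*
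$$
\frac12\le\frac{E_\beta}{\|\psi_\beta\|_{L^2}^2}\le2(\sqrt2-1)^{\sqrt2}=0.575\ldots
$$
*Equality holds on the left if and only if $\beta\le1/4$, and on the right if $\beta=1$. In particular, $c_{\rm lev}>c_*$.*

**Theorem 3.2 (Minimax lower bound).** *Let $0<\beta\le1$, $L>0$ and $0<c<c_{\rm lev}$. For large $n$ there are models $\mathbb P^{(n)}\in\mathcal M$ with $\sigma\in\mathcal A(\beta,L,c\rho_n)$ almost surely, such that the total variation distance between the laws of $\mathbf Z_n$ under $\mathbb P^{(n)}$ and $\mathbb P_1$ tends to zero. Hence every test of level $\alpha$ has power at most $\alpha+o(1)$ against $\mathbb P^{(n)}$.*

The least favorable volatility starts to dip at polynomially many random places. It continues an attempt only while the noise cancels the part $w$ of the dip. Otherwise it returns to its base level as fast as the Hölder condition allows. A few attempts reach full depth. The abandoned ones could be visible collectively, so we offset them by a very small adapted increase of the volatility elsewhere. The main difficulty is to keep this correction inside the Hölder class.

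**Theorem 3.3 (Minimax upper bound and adaptivity).** *For all $\epsilon>0$, $0<\beta_1\le1$ and $0<L_1\le L_2$,*
$$
\lim_{n\to\infty}\ \sup_{(\beta,L)\in[\beta_1,1]\times[L_1,L_2]}\ \sup_{\mathbb P\in\mathcal M}\ \mathbb P\big(T_n=0,\ \sigma\in\mathcal A(\beta,L,(1+\epsilon)c_{\rm lev}\rho_n)\big)=0 .
$$

The proof explains (3.1). At rescaled time $u$ before the peak of a deviation, the data have already shown the energy $\int_u^1(\psi_\beta-w)^2$. Cancelling noise of norm $A_w(u)$ is still to come. An adapted process cannot foresee it, so it must reach this situation so often that equally large reinforcing noise occurs too. That noise adds to a signal of norm at least $e(u)$, which the Hölder condition forces. Some window therefore shows the energy $F_w(u)$.

The next result shows that $T_n$ loses nothing when leverage is absent. It extends the sharp parts of Theorems 3.1, 3.4 and 3.5 of Brutsche and Riepl to unknown $\beta$ and to $\beta>1$.

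**Theorem 3.4 (No leverage).** *Let $\beta>0$, $0<L_1\le L_2$, $\epsilon_n\to0$ and $\epsilon_n\sqrt{\log n}\to\infty$. Then*
$$
\lim_{n\to\infty}\ \sup_{L\in[L_1,L_2]}\ \sup_{\mathbb P\in\mathcal M_0}\ \mathbb P\big(T_n=0,\ \sigma\in\mathcal A(\beta,L,(1+\epsilon_n)c_*\rho_n)\big)=0 .
$$
*For each $L>0$, the minimal power of any level $\alpha$ test over deterministic $\sigma\in\mathcal A(\beta,L,(1-\epsilon_n)c_*\rho_n)$ is at most $\alpha+o(1)$.*

**Remark 3.5 (Scope).** The models in Theorem 3.2 are path-dependent. Theorem 3.3 applies to the subclass $\sigma_t=\sigma(t,Z_t)$, but we do not claim that $c_{\rm lev}$ is optimal within it. Under leverage we treat neither $\beta>1$ nor the speed at which $\epsilon$ may tend to zero.

## 4 Numerical illustration

To reach a given small separation radius under leverage, the sample size must be multiplied asymptotically by $\|\psi_\beta\|_{L^2}^2/E_\beta$. Proposition 3.1 gives the following values for $L=1$.

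| $\beta$ | $c_*$ | $c_{\rm lev}$ | sample size factor |
|---|---|---|---|
| $1/10$ | $110^{1/12}\approx1.48$ | $220^{1/12}\approx1.57$ | $2$ |
| $1/4$ | $20^{1/6}\approx1.65$ | $40^{1/6}\approx1.85$ | $2$ |
| $1$ | $2^{1/3}\approx1.26$ | $(1+\sqrt2)^{\sqrt2/3}\approx1.52$ | $\approx1.74$ |

The factor $2$ for $\beta\le1/4$ means that the whole approach to the peak can be concealed. Only the return from it is informative.

## 5 Proofs

After two preliminary lemmas, we prove the results in the order in which they were stated.

**Notation.** We write $\tilde O(b)$ for a quantity bounded by $b$ times a fixed power of $\log n$, and $[f]_\beta$ for the Hölder seminorm of order $\beta\le1$. The $N(0,v)$ density is $\varphi_v$, with $\varphi=\varphi_1$ and distribution function $\Phi$. Inequalities involving $n$ are meant for large $n$. We abbreviate $\psi=\psi_\beta$. For $\beta\le1$ put $\nu=1/\beta$, $e_0=e(0)$ and $S(u)=\int_u^1\psi^2$. Substitution gives
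$$
e_0^2=\tfrac12\|\psi\|_{L^2}^2=\frac2{(\nu+1)(\nu+2)},\qquad e(u)^2=e_0^2\psi(u)^{2+\nu},\qquad S(u)=\nu\int_0^{\psi(u)}x^2(1-x)^{\nu-1}dx.\tag{5.1}
$$
For $l_g=\varphi_{1-g}/\varphi$, a Gaussian integral gives
$$
\log\int l_g^z\varphi=\frac{1-z}2\log(1-g)-\frac12\log\big(1+(z-1)g\big).\tag{5.2}
$$
For bounded $z$ and $g\to0$, this equals $z(z-1)g^2/4+O(|g|^3)$.

We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. If $a_n\to\infty$ and random vectors $Y_n$ in a Euclidean space satisfy $a_n^{-1}\log\mathbb E e^{a_n\langle t,Y_n\rangle}\to|t|^2/2$ for all $t$, then $Y_n$ obeys the large deviation principle with speed $a_n$ and rate $|y|^2/2$.

**Lemma 5.1.** *Let $(\mathcal G_j)$ be a filtration and $K\in\mathbb N$. For finitely many $j$, let $C_j\in\mathcal G_j$, and let $D_j,D_j'\in\mathcal G_{j+K}$ be independent of $\mathcal G_j$ with $\mathbb P(D_j)\le p_1$ and $\mathbb P(D_j')\ge p_2>0$. Then the probability that some $C_j\cap D_j$ occurs but no $C_j\cap D_j'$ does is at most $Kp_1/p_2$.*

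*Proof.* Restrict all indices to one residue class modulo $K$, and put $C_j'=C_j\setminus\bigcup_{i<j}(C_i\cap D_i')\in\mathcal G_j$. The events $C_j'\cap D_j'$ are disjoint, so $\sum_j\mathbb P(C_j')\le1/p_2$. The event in question lies in $\bigcup_j(C_j'\cap D_j)$, which has probability at most $p_1/p_2$. Now sum over the classes. ∎

For $q>1$ define
$$
F_w^q(u)=\int_u^1(\psi-w)^2+\inf_{1<z\le q}\Big\{\frac z{z-1}A_w(u)^2+ze(u)^2\Big\}.
$$

**Lemma 5.2.** *Let $\beta\le1$ and $\Gamma>E_\beta$. There are $w\in\mathcal W$ and $q>2$ with $(q-2)(2\beta-1)<2$ and $\sup_uF_w^q(u)<\Gamma$.*

*Proof.* Take $w$ with $\bar F:=\max F_w<\Gamma$, and note that $\bar F\ge F_w(0)\ge e_0^2$. If $A_w\le(q-1)e$, the infimum in $F_w^q$ equals $(A_w+e)^2$, as one sees by letting $z\to1+A_w/e$. Otherwise $z=q$ shows that it is at most $\frac q{q-1}(A_w+e)^2$. For $\beta\le1/2$ it therefore suffices to take $q$ large.

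Let $\beta>1/2$, so that $1\le\nu<2$. The restriction on $q$ reads $q<q_0:=4/(2-\nu)$. Since $2+\nu\ge2\sqrt{2\nu}$,
$$
\frac{\nu^2\sqrt{q_0}}{q_0-1}=\frac{2\nu^2\sqrt{2-\nu}}{2+\nu}\le\sqrt{\frac{\nu^3(2-\nu)}2}\le\sqrt{\frac{27}{32}}<1 .
$$
Hence we can fix $q\in(2,q_0)$ with $\nu^2\sqrt q\le q-1$. Let $u^*$ be the first point at which $A_w=(q-1)e$, and replace $w$ by $\psi$ on $(u^*,1]$. On $[0,u^*]$ the new function satisfies $F_w^q=F_w\le\bar F$. In particular, $q^2e(u^*)^2\le\bar F$.

On $[u^*,1]$ we have $F_w^q\le\Theta:=\frac q{q-1}A_w^2+qe^2$. By (5.1),
$$
\Theta'(u)=q\psi(u)^2\Big(\frac1{q-1}-(2\beta+1)e_0^2\psi(u)^{\nu-1}u^{\beta-1}\Big).
$$
The bracket is nondecreasing, so $\Theta$ is maximal at an endpoint. At the left endpoint, $\Theta(u^*)=q^2e(u^*)^2\le\bar F$. For the right one, put $b=3/(2+\nu)\in[3/4,1]$. Using (5.1) and $(\nu+1)(\nu+2)\le6\nu$,
$$
S(u^*)\le\nu^2e_0^2\psi(u^*)^3=\nu^2e_0^{2(1-b)}e(u^*)^{2b}\le\nu^2q^{-3/2}\bar F .
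$$
Therefore
$$
\Theta(1)=q(q-1)e(u^*)^2+\frac q{q-1}S(u^*)\le\Big(\frac{q-1}q+\frac{\nu^2}{\sqrt q\,(q-1)}\Big)\bar F\le\bar F.\qquad∎
$$

### 5.1 Proof of Theorem 2.1 (Calibration)

The level statement follows from scale invariance. Let $\sigma\equiv1$, and let $Y=Y(i,\ell)\in\mathbb R^{m_n}$ have coordinates $\sqrt{\ell/2}\,(\bar X_{B(j,\ell)}-1)$. The inequality of Laurent and Massart (2000), in the form of Lemma 5.3 of Brutsche and Riepl, gives for every unit vector $u$
$$
\mathbb P_1\big(|\langle u,Y\rangle|\ge\sqrt{2x}+x\sqrt{2/\ell}\big)\le2e^{-x}.
$$
Take $x=\log(n/\ell)+(m_n+2)\log(3\log n)$. Sum over a $(1/\log n)$-net of the sphere with at most $(3\log n)^{m_n}$ points, over at most $n/\ell$ positions, and over $O(\log n)$ scales. With probability tending to one, $|Y|\le\sqrt{2x}+O(1)$ throughout $\mathcal T_n$. Moreover,
$$
\hat\Psi_n(i,\ell)^{1/2}\le\hat c_n^{-2}\big(|Y|+\sqrt{n/2}\,|\hat c_n^2-1|\big),\qquad\hat c_n^2=1+O_{\mathbb P}(n^{-1/2}).
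$$
As $x=\log(n/\ell)+O(\sqrt{\log n})$, squaring proves the claim. ∎

### 5.2 Proof of Proposition 3.1

**The left inequality.** We have $F_w(0)=\int_0^1(\psi-w)^2+e_0^2$, and $\max F_w$ is continuous in $w\in L^2$. Hence $E_\beta\ge e_0^2$, with equality if and only if $\max F_\psi\le e_0^2$. By (5.1), the latter means
$$
I_\nu(x)\ge1-(1-x^{1+\nu/2})^2\quad\text{for all }x\in[0,1],\tag{5.3}
$$
where $I_\nu$ is the Beta$(3,\nu)$ distribution function. For $\nu<4$ this fails near zero, since $I_\nu(x)=O(x^3)$.

For $\nu=4$, consider six independent trials with success probability $x$. The left side of (5.3) is the probability of at least three successes. The right side is the probability that the first three or the last three all succeed. So (5.3) holds. Its left side increases in $\nu$ and its right side decreases, so it holds for all $\nu\ge4$.

**The right inequality.** Since $\psi(u+s)\ge\psi(u)-s^\beta$, we have $e^2\le S$, with equality for $\beta=1$. Substituting $s=1-S(u)/e_0^2$ and $w(u)=\theta(s)\psi(u)$ gives
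$$
\frac{F_w(u)}{e_0^2}\le H_\theta(s):=\int_s^1(1-\theta)^2+\Big(\Big(\int_0^s\theta^2\Big)^{1/2}+\sqrt{1-s}\Big)^2,
$$
again with equality for $\beta=1$. It remains to prove that $\inf_{0\le\theta\le1}\max_sH_\theta(s)=4(\sqrt2-1)^{\sqrt2}$.

Define $\theta^*$ on an interval $[0,s_1]$ through a parameter $y\in[0,1]$:
$$
\theta^*=\sqrt{2y(1+y)}-y,\qquad 1-s=\exp\Big(-\int_0^y\frac{dx}{2x+1-\sqrt{2x(1+x)}}\Big).
$$
It increases from $0$ to $1$. Put $\theta^*=1$ on $[s_1,1]$. With $t_0=\log(1+\sqrt2)$, the substitution $2x+1=\cosh(t+t_0)$ turns the integral over $[0,1]$ into $\int_{-t_0}^{t_0}(\tanh t+2^{-1/2})\,dt=\sqrt2\,t_0$. Thus $1-s_1=(\sqrt2-1)^{\sqrt2}$.

From $ds/dy=2y(1-s)/(y^2+\theta^{*2})$ and $(\theta^*+y)^2=2y(1+y)$ we obtain
$$
\frac d{ds}\big[y^2(1-s)\big]=\theta^{*2},\qquad\frac d{ds}\big[(1+y)^2(1-s)\big]=(1-\theta^*)^2 .
$$
So $\int_0^s\theta^{*2}=y^2(1-s)$, and $H_{\theta^*}$ is constant on $[0,s_1]$ with value $4(1-s_1)$. For $s>s_1$ we have $\int_0^s\theta^{*2}+1-s=2(1-s_1)$, so $H_{\theta^*}(s)\le4(1-s_1)$.

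To see that $\theta^*$ is optimal, view $k=1/\theta^*-1$ as a decreasing function of $y$. Define a distribution function on $[0,1]$ by
$$
\mu(y)=\exp\int_y^1\frac{k'(x)\,dx}{k(x)+1+1/x},\qquad \mu(0)=\mu(0+).
$$
Then $(k\mu)'=-(1+1/y)\mu'$, so $\int_{(y,1]}(1+1/x)\,d\mu(x)=k(y)\mu(y)$ for $y>0$. Convexity in $\theta$ gives, at $s=s(y)$,
$$
H_\theta(s)\ge4(1-s_1)-2\int_s^1(1-\theta^*)(\theta-\theta^*)+2\Big(1+\frac1y\Big)\int_0^s\theta^*(\theta-\theta^*),
$$
where the last term is absent for $y=0$. Integrate with respect to $d\mu(y)$. The resulting coefficient of $\theta-\theta^*$ is $-2(1-\theta^*)\mu+2\theta^*k\mu=0$ on $(0,s_1)$, and it also vanishes on $(s_1,1)$. Hence $\max H_\theta\ge4(1-s_1)$. ∎

### 5.3 Proof of the minimax lower bound Theorem 3.2

Choose $c'>c$ and $L'<L$ with
$$
\Gamma:=\frac{4L'^{1/\beta}}{(2\beta+1)c'^{\,2+1/\beta}}>E_\beta .
$$
Take $w,q$ from Lemma 5.2 and $\delta>0$ with $\sup F_w^q<\Gamma-2\delta$. Put $u_i=1-i/K$, where $K$ is so large that
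$$
q\big(1/K+e(u_{i+1})^2-e(u_i)^2\big)\le\delta\qquad(0\le i<K).\tag{5.4}
$$
For $0\le i<K$ fix $z_i\in(1,q]$ with
$$
\int_{u_i}^1(\psi-w)^2+\frac{z_i}{z_i-1}A_w(u_i)^2+z_ie(u_i)^2<\Gamma-2\delta.\tag{5.5}
$$
Then fix $\delta'>0$ with $z_i\delta'<(z_i-1)\delta$ for all $i$. For $1\le i\le K$ let $\mu_i=\int_{u_i}^{u_{i-1}}\psi^2$ and $\theta_i=\mu_i^{-1}\int_{u_i}^{u_{i-1}}w\psi\in[0,1]$. By the Cauchy–Schwarz inequality,
$$
\sum_{j\le i}(1-\theta_j)^2\mu_j\le\int_{u_i}^1(\psi-w)^2,\qquad\sum_{j>i}\theta_j^2\mu_j\le A_w(u_i)^2.\tag{5.6}
$$

Let $N$ be a multiple of $K$ with $h:=N/n\sim(c'\rho_n/L')^{1/\beta}$. Put $r=L'h^\beta\sim c'\rho_n$ and $a_n=Nr^2/2\asymp\log n$. With $J_0=(J_1+J_2)/2$, place $M\asymp1/h$ disjoint *periods* in $[J_1,J_0]$, each consisting of $3N$ sampling intervals. Then $2\log M\sim\Gamma a_n$.

Within a period, time is measured by $s\in[0,3]$ in units of $h$. The vector $x\in\mathbb R^{3N}$ collects the increments of $Z$ multiplied by $\sqrt n$. Its standard Gaussian law is denoted by $P_0$, with expectation $\mathbb E_0$.

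**Construction of one attempt.** For $1\le i\le K$ define
$$
\gamma_i(s)=\begin{cases}\psi(1-s),&s\le i/K,\\ \big(\psi(u_i)-(s-i/K)^\beta\big)_+,&s>i/K.\end{cases}
$$
This function first increases and then decreases, and both pieces lie in $\mathcal H(\beta,1)$. Hence $\gamma_i\in\mathcal H(\beta,1)$. It vanishes at $0$ and on $[2,3]$, and $\gamma_K(1)=1$. Let $g_{i,k}$ be the mean of $r\gamma_i$ over $[(k-1)/N,k/N]$, and put
$$
\lambda_i=\sum_{(i-1)N/K<k\le iN/K}\log l_{g_{K,k}}(x_k),\qquad t_i=a_n\mu_i(\tfrac12-\theta_i),\qquad\iota=\min\{i:\lambda_i>t_i\}\wedge K .
$$
The restriction of $\gamma_\iota$ to $[0,k/N]$ depends only on $x_1,\dots,x_{k-1}$. Thus $\sigma^2=1-r\gamma_\iota$ defines an adapted volatility, which we call an *attempt*. With $g_k=g_{\iota,k}$ and $\Lambda_k=\prod_{j\le k}l_{g_j}(x_j)$, the resulting law $Q$ of $x$ has $P_0$-density $\Lambda_{3N}$. Set
$$
\Lambda_*=\max_{0\le k\le3N}\Lambda_k,\qquad p=M^{-1}\exp\Big\{\frac{a_n}2\Big(\sum_{i=1}^K\theta_i^2\mu_i+\delta'\Big)\Big\}.
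$$

**Lemma 5.3.** *We have $MpQ(\iota=K)\to\infty$. Moreover, there is $\epsilon_0>0$ such that, with $\eta=n^{-\epsilon_0}$,*
$$
M\,\mathbb E_0\big[(1\wedge p\Lambda_*)^q\big]\le\eta^{2q}.\tag{5.7}
$$
*In particular, $p\le\eta^2$.*

*Proof.* By (5.2), $\log \mathbb E_0e^{z\lambda_i}=a_n(z(z-1)\mu_i/2+o(1))$ for fixed $z$. Under the deterministic profile $\gamma_K$, the $\lambda_i$ are therefore independent and $\lambda_i/a_n$ has the rate function $(y-\mu_i/2)^2/(2\mu_i)$. This law agrees with $Q$ on $\{\iota=K\}$. Hence $Q(\iota=K)\ge\exp\{-\frac{a_n}2(\sum_i\theta_i^2\mu_i+o(1))\}$, which is the first claim.

For the second, let $\Xi_i=\max_{k\ge iN/K}\prod_{iN/K<j\le k}l_{g_{i+1,j}}(x_j)$. By the definition of $\iota$,
$$
\Lambda_*\le\max_{0\le i<K}V_i,\qquad V_i=\Xi_i\prod_{j\le i}e^{\lambda_j}\mathbf 1\{\lambda_j\le t_j\}.
$$
The factors of $V_i$ are independent under $P_0$. For $z=z_i$,
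$$
\mathbb E_0[e^{z\lambda_j};\lambda_j\le t_j]\le e^{(z-1+\theta_j)t_j}\,\mathbb E_0e^{(1-\theta_j)\lambda_j}=\exp\Big\{\frac{a_n\mu_j}2\big((z-1)(1-\theta_j)^2-z\theta_j^2+o(1)\big)\Big\}.
$$
Doob's inequality and (5.2) give
$$
\mathbb E_0\Xi_i^z\le\exp\Big\{\frac{a_n}2z(z-1)\big(\mu_{i+1}+e(u_{i+1})^2+o(1)\big)\Big\}.
$$
Consequently $\frac2{a_n}\log\big(M\,\mathbb E_0(pV_i)^z\big)$ is at most
$$
(z-1)\Big[-\Gamma+\sum_{j\le i}(1-\theta_j)^2\mu_j+\frac z{z-1}\sum_{j>i}\theta_j^2\mu_j+z\big(\mu_{i+1}+e(u_{i+1})^2\big)\Big]+z\delta'+o(1).
$$
By (5.4)–(5.6) the bracket is at most $-\delta$, so the whole expression stays below a negative constant. Since $(1\wedge p\Lambda_*)^q\le\sum_i(pV_i)^{z_i}$, this proves (5.7). The bound on $p$ follows from $\Lambda_*\ge1$. ∎

**The compensating law.** Let $\tau$ be the first $k$ with $p\Lambda_k>\eta$, and $\tau=\infty$ if there is none. Since $0\le g_k\le r$, we have $l_{g_k}\le2$ and $p\Lambda_{k\wedge\tau}\le2\eta$. Therefore
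$$
dR=\frac{1-p\Lambda_{3N\wedge\tau}}{1-p}\,dP_0
$$
is a probability measure with $R\le2P_0$. The mixture $pQ+(1-p)R$ agrees with $P_0$ on $\{\tau=\infty\}$. By (5.7),
$$
M\,\|pQ+(1-p)R-P_0\|_{TV}\le MP_0(\tau<\infty)\le\eta^q.\tag{5.8}
$$
Under $R$, the density of $x_k$ given $x_1,\dots,x_{k-1}$ is
$$
(1+\pi_k)\varphi-\pi_k\varphi_{1-g_k},\qquad\pi_k=\frac{p\Lambda_{k-1}}{1-p\Lambda_{k-1}}\mathbf 1\{k\le\tau\}.\tag{5.9}
$$
Note that $\pi_*:=\max_k\pi_k\le2(\eta\wedge p\Lambda_*)$.

Call $x$ *regular* if $\tau=\infty$ and $|\log(\Lambda_k/\Lambda_j)|\le(\log n)^2\sqrt{(k-j)/N}$ for all $j<k$. For $z=\pm(4r\sqrt{k-j})^{-1}$, formula (5.2) and successive conditioning give
$$
\log \mathbb E_0(\Lambda_k/\Lambda_j)^z\le C(1+z^2)r^2(k-j)=O(\log n).
$$
By Markov's inequality, each of the increment conditions fails with probability at most $n^Ce^{-(\log n)^{3/2}/C}$. Thus
$$
M\,R(x\text{ is not regular})\le3\eta^q.\tag{5.10}
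$$
For regular $x$,
$$
|\log\pi_k-\log\pi_j|\le2(\log n)^2\sqrt{|k-j|/N}.\tag{5.11}
$$

The next lemma produces $R$ from a volatility with negligible Hölder constant.

**Lemma 5.4.** *On a period there is a positive, left-continuous, adapted volatility, depending only on the increments of $W$ in that period, with the following properties.*

*(a) The law $R'$ of $x$ satisfies $\|R'^{\otimes M}-R^{\otimes M}\|_{TV}\to0$.*

*(b) With probability $1-o(1/M)$, the volatility equals one at both ends of the period and satisfies $[\sigma^2]_\beta=o(1)$ in the original time scale, with a deterministic bound.*

*Proof for $\beta\ge1/2$.* The density (5.9) has variance $1+\pi_kg_k$. We match this variance after smoothing $\pi_k$ with a delay that depends on its size.

Interpolate $\pi(k/N)=\pi_k$ linearly, with $\pi(s)=\pi_1$ for $s\le1/N$. The functions $\chi_j(y)=(y\wedge2^{-j}-2^{-j-1})_+$, $j\ge0$, sum to $y$ on $[0,1]$. With $\delta_j=2^{-j(q-2)}$, put
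$$
\bar\pi(s)=\sum_{j\ge0}\frac1{\delta_j}\int_0^{\delta_j}\chi_j(\pi(s-u))\,du\in[0,\pi_*],\qquad\sigma^2=1+r\gamma_\iota\bar\pi .
$$
On the $k$th sampling interval this is a function of $x_1,\dots,x_{k-1}$. So $x_k$ is conditionally $N(0,1+b_k)$, where $b_k\in[0,2\eta r]$ is the mean of $r\gamma_\iota\bar\pi$ over that interval.

Let $x$ be regular. By (5.11), $[\chi_j\circ\pi]_{1/2}=\tilde O(2^{-j})$, and $\chi_j\circ\pi$ vanishes unless $2^{-j}<2\pi_*$. A moving average of width $\delta_j$ changes a function $f$ by at most $[f]_{1/2}\delta_j^{1/2}$, and has $\beta$-seminorm at most $[f]_{1/2}\delta_j^{1/2-\beta}$. Summing over $j$,
$$
\sup|\bar\pi-\pi|=\tilde O(\pi_*^{q/2}),\qquad[\bar\pi]_\beta=\tilde O\big(\pi_*^{1-(q-2)(\beta-1/2)}\big)=o(1).\tag{5.12}
$$
The last exponent is positive by Lemma 5.2. It follows that $|b_k-\pi_kg_k|=r\,\tilde O(\pi_*^{q/2}+\eta N^{-1/2})$ for regular $x$. For all $x$, this difference is at most $r$.

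A second-order expansion in the variance shows that (5.9) differs from $\varphi_{1+b_k}$ at $y$ by at most
$$
C\big(|b_k-\pi_kg_k|+\eta r^2\big)(1+y^4)\varphi_{5/4}(y).
$$
As $\varphi_{1+b_k}\ge\varphi/2$, the conditional $\chi^2$-divergence is $O((b_k-\pi_kg_k)^2+\eta^2r^4)$. The chain rule for the Kullback–Leibler divergence, together with $Nr^2=O(\log n)$, (5.7) and (5.10), yields
$$
M\,\mathrm{KL}(R\,\|\,R')=\tilde O\big(\eta^q+\eta^2M/N\big).
$$
This tends to zero, because $M/N\asymp(nh^2)^{-1}=O(1)$ for $\beta\ge1/2$. Pinsker's inequality gives (a).

By (a) and (5.10), $x$ is regular with $R'$-probability $1-o(1/M)$. In that case $[\sigma^2]_\beta\le L'(\pi_*+[\bar\pi]_\beta)=o(1)$, which gives (b).

*Proof for $\beta<1/2$.* Here we generate (5.9) exactly, by a time-changed Bass embedding. Drop the index $k$. Write the density (5.9) as $D\varphi$, where $D=1+\pi(1-l_g)\in[1/2,2]$. Let $G$ be the increasing odd map that transports $\varphi$ to $D\varphi$. For $t\ge0$ and $y=G(t)$,
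$$
\Phi(y)-\Phi(t)=\pi\big(\Phi(y/\sqrt{1-g})-\Phi(y)\big),\tag{5.13}
$$
$$
G'=\frac{e^{(y^2-t^2)/2}}{D(y)},\qquad\frac{G''}{G'}=yG'-t-G'\frac{D'(y)}{D(y)}.
$$
We have $y\ge t$ and $1-\Phi(t)\le2(1-\Phi(y))$, so $y-t\le C$. Hence $G'+|G''|\le Ce^{Ct}$.

For $t\le\log n$, divide (5.13) by $\varphi(y)$. The left side is then at least $y-t$, and the right side is $\pi gy/2+\tilde O(r^2)$. This gives first $y-t=\tilde O(r)$, and then, with errors $\tilde O(r^2)$,
$$
y=t\Big(1+\frac{\pi g}2\Big),\qquad D(y)=1+\frac{\pi g}2(t^2-1),\qquad D'(y)=\pi gt .
$$
Thus $G'=1+\pi g/2+\tilde O(r^2)$ and $G''=\tilde O(r^2)$ for $|t|\le\log n$. Together with the global bound, this shows that for $\xi\sim N(0,1)$ and each fixed $d\ge2$,
$$
\|G'(\xi)-1-\pi g/2\|_{L^d}+\|G''(\xi)\|_{L^d}=\tilde O(r^2).\tag{5.14}
$$

Rescale the current sampling interval to $[0,1]$, with Brownian motion $B$, and condition on the past. Let $\sigma_-$ be the preceding terminal value of the volatility, with $\sigma_-=1$ initially. Put $\vartheta=\sigma_-^2/(\int G'\varphi)^2-1$ if this number lies in $[-1/2,1/2]$, and $\vartheta=0$ otherwise. Define
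$$
b(u)=\sqrt{1+\vartheta(1-u)(1-3u)},\qquad\xi=\int_0^1b\,dB,\qquad U_u=\mathbb E[G'(\xi)\mid B_v,\,v\le u],
$$
and let $\sigma=bU$ on $(0,1]$. Since $\int_0^1b^2=1$, the variable $\xi$ is standard normal. The Clark–Ocone formula gives $\int_0^1\sigma\,dB=G(\xi)$. Hence $R'=R$, which is (a).

The same formula gives $dU_u=\mathbb E[G''(\xi)\mid B_v,\,v\le u]\,b(u)\,dB_u$. By the Burkholder–Davis–Gundy inequality and (5.14), $\|U_u-U_v\|_{L^d}=\tilde O(r^2)|u-v|^{1/2}$. As $\beta<1/2$, Kolmogorov's criterion yields $\|[U]_\beta\|_{L^d}=\tilde O(r^2)$ for every large $d$. Moreover, $r^2n^\beta\to0$ polynomially fast, because $2\beta/(2\beta+1)>\beta$. So with probability $1-O(n^{-2})$, on every sampling interval,
$$
[U]_\beta+\sup_u|U_u-1-\pi_kg_k/2|=o(n^{-\beta}).
$$
If $x$ is also regular, then (5.11) and $[\gamma_\iota]_\beta\le1$ give
$$
|\pi_kg_k-\pi_jg_j|=\tilde O(\eta)(|k-j|/n)^\beta,\qquad\pi_1g_1=o(n^{-\beta}).
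$$
On this event the first case in the definition of $\vartheta$ always applies, with $\vartheta=o(n^{-\beta})$. Therefore $\sigma$ is continuous. In the original time scale, its Hölder constant is $o(1)$ both within each sampling interval and along the grid, and hence on the whole period. On the last interval $g_k=0$, so $U\equiv1$ and $\sigma$ ends at one. With (5.10), this proves (b). ∎

**Proof of Theorem 3.2.** At time zero, declare each period *active* with probability $p$, independently of the others and of $W$. Let $\sigma^\circ$ be an attempt on active periods, the volatility of Lemma 5.4 on the other periods, and one elsewhere. By Lemma 5.4(a) and (5.8), the law of the observations is within $o(1)$ of their law under $\mathbb P_1$ in total variation.

By Lemmas 5.3 and 5.4 and Markov's inequality, the following hold with probability tending to one:

- some active period has $\iota=K$;
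- at most $\eta M$ periods are active;
- all other periods satisfy Lemma 5.4(b).

The attempts perturb $\sigma^{\circ2}$ in the same direction on disjoint intervals, so together they have Hölder constant at most $L'$. On the above event, therefore,
$$
[\sigma^{\circ2}]_\beta\le L'+o(1),\qquad|\sigma^{\circ2}-1|\le r,\qquad\|\sigma^\circ\|_{L^2}^2=1+o(r),\qquad d_J(\sigma^\circ)\ge(1-o(1))r\ge c\rho_n .
$$

It remains to enforce the constraints almost surely. Fix $L''\in(L',L)$. Freeze $\sigma^\circ$ at the stopping time
$$
J_0\wedge\inf\big\{t:\ \sigma^{\circ2}|_{[0,t]}\notin\mathcal H(\beta,L'')\text{ or }|\sigma_t^{\circ2}-1|>r\big\}.
$$
By left-continuity, the frozen path satisfies both constraints, and it is known at time $J_0$. If its distance $d_J$ is below $c\rho_n$, add $4r(t-J_0)_+/(J_2-J_0)$ to its square. The resulting $\sigma$ is adapted and satisfies $[\sigma^2]_\beta\le L''+O(r)$, $\|\sigma\|_{L^2}^2=1+O(r)$ and $d_J(\sigma)\ge c\rho_n$. Thus $\sigma\in\mathcal A(\beta,L,c\rho_n)$ almost surely. With probability tending to one $\sigma=\sigma^\circ$, and the observations then coincide. ∎

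### 5.4 Proof of the minimax upper bound Theorem 3.3

Consider any sequence of models and of parameters $(\beta,L)$ in the given range. Put
$$
r=(1+\epsilon)c_{\rm lev}\rho_n,\qquad h=(r/L)^{1/\beta},\qquad a_n=nhr^2/2\asymp\log n .
$$
Then $n^{-1/3}=O(r)$, and (3.1) gives
$$
2\log(1/h)/a_n=(1+\epsilon)^{-2-1/\beta}E_\beta+o(1).\tag{5.15}
$$
Let $\Omega_n=\{T_n=0,\ \sigma\in\mathcal A(\beta,L,r)\}$. We say that a statement holds *typically* if it holds on $\Omega_n$ outside an event of probability $o(1)$, with deterministic error terms. Write $\xi_k=\sqrt n(W_{k/n}-W_{(k-1)/n})$ and $I_k=n\int_{(k-1)/n}^{k/n}\sigma_t^2\,dt$.

The level $\|\sigma\|_{L^2}^2$ is not known before time one, so we first replace it by an early estimate. Let $v=\bar X_{B(0,\ell_2)}$, where $\ell_2$ is the largest scale in $\mathcal T_n$. This variable is $\mathcal F_{1/m_n}$-measurable. Here and below, a normalizing variable that vanishes is replaced by one.

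**Lemma 5.5.** *Typically, $v/\hat c_n^2=1+o(r)$, $v/\|\sigma\|_{L^2}^2=1+o(r)$, and for all index intervals $B\subset(\ell_2,n]$,*
$$
\Big|\sum_{k\in B}\Big(\frac{X_k-I_k}v-\xi_k^2+1\Big)\Big|\le|B|^{1/2}.
$$

*Proof.* Let $\epsilon'=\beta_1/10$, and let $s>0$ be $\mathcal F_{j/n}$-measurable. Outside an event of probability $O(n^{-2})$, all intervals $B\subset(j,n]$ satisfy
$$
\Big|\sum_{k\in B}(X_k-I_k)\Big|\le sn^{\epsilon'}|B|^{1/2}\qquad\text{if }\sup\sigma^2\le s,\tag{5.16}
$$
$$
\Big|\sum_{k\in B}\Big(\frac{X_k-I_k}s-\xi_k^2+1\Big)\Big|\le|B|^{1/2}\qquad\text{if }\sup|\sigma^2/s-1|\le n^{-\epsilon'}.\tag{5.17}
$$
To see this, truncate $\sigma^2/s$ after time $j/n$ to the stated range. This leaves the increments unchanged on the stated event. The summands, divided by $s$ in (5.16), become martingale differences. For every fixed $d$, their $L^d$-norms are $O(1)$ and $O(n^{-\epsilon'})$, respectively. Burkholder's inequality, Markov's inequality for large $d$ and a union bound over $B$ give both claims.

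By Theorem 2.1, on $\{T_n=0\}$ every block in $\{1,\dots,n\}$ whose scale occurs in $\mathcal T_n$ satisfies
$$
|\bar X_{B(i,\ell)}/\hat c_n^2-1|\le C\sqrt{\log n/\ell}.\tag{5.18}
$$
Let $\ell_1\in[\sqrt n,2\sqrt n)$ be a power of two. On $\Omega_n$, the function $\sigma^2/\|\sigma\|_{L^2}^2$ takes the value one somewhere. It is therefore bounded by $1+L_2$, and equals $1+o(1)$ on some block of length $\ell_1$.

Apply (5.16) for every $j$ with $s=2(1+L_2)\sigma_{j/n}^2$. Typically, the block just found has $\bar X_B/\|\sigma\|_{L^2}^2=1+o(1)$. By (5.18), both $\hat c_n^2$ and $\bar X_{B(0,\ell_1)}$ then equal $(1+o(1))\|\sigma\|_{L^2}^2$.

We may therefore apply (5.16) again, with $j=\ell_1$ and $s=2(1+L_2)\bar X_{B(0,\ell_1)}$. Taking $B=(\ell_1,n]$ gives $\hat c_n^2/\|\sigma\|_{L^2}^2=1+O(n^{\epsilon'-1/2})=1+o(r)$. Taking blocks of length $\ell_1$, and using (5.18) and the Hölder condition, gives
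$$
\sup\big|\sigma^2/\|\sigma\|_{L^2}^2-1\big|=O(n^{\epsilon'-1/4}+n^{-\beta/2})=o(n^{-\epsilon'}).
$$
Finally, $v/\hat c_n^2=1+\tilde O(n^{-1/2})$ by (5.18). So (5.17) applies with $j=\ell_2$ and $s=v$. ∎

**Discretization.** Fix a large $K$ and put $\delta=K^{-\beta_1}$. Let $\ell$ be the power of two with $8nh\le m_n\ell<16nh$, and let $d\sim nh/K$ be a multiple of $\ell$. With $t_j=jd/n$, define
$$
f=\frac{\sigma^2/v-1}r,\qquad\bar f_j=\frac nd\int_{t_j}^{t_{j+1}}f,\qquad z_j=\frac1{rd}\sum_{k\in B(j,d)}(\xi_k^2-1),\qquad y_j=\bar f_j+z_j .
$$
Equip $\mathbb R^K$ with the inner product $\langle a,b\rangle=K^{-1}\sum a_ib_i$ and its norm. For $j\in\mathcal J=\{j:J_1/2\le t_j\le(1+J_2)/2\}$ put
$$
\mathbf y_j^-=(y_{j-K},\dots,y_{j-1}),\qquad\mathbf y_j^+=(y_j,\dots,y_{j+K-1}),\qquad\mathbf z_j=(z_j,\dots,z_{j+K-1}).
$$
Then $f(t_j)$ and $\mathbf y_j^-$ are $\mathcal F_{t_j}$-measurable, and $\mathbf z_j$ is independent of $\mathcal F_{t_j}$.

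Since $d^{-1/2}=o(r)$, Lemma 5.5 and (5.18) typically give $\bar X_{B(j,d)}/\hat c_n^2-1=r(y_j+o(1))$ for all blocks involved. Any $2K$ consecutive blocks of length $d$ among them lie in one window of scale $\ell$. The Cauchy–Schwarz inequality, Theorem 2.1 and (5.15) thus imply that typically
$$
|\mathbf y_j^-|^2+|\mathbf y_j^+|^2\le E_\beta/(1+\epsilon)\qquad\text{for all }j\in\mathcal J.\tag{5.19}
$$
By Lemma 5.5 we also typically have, for some $t^*\in J$ and some sign $\varsigma$,
$$
\varsigma f(t^*)\ge1-o(1),\qquad|f(t)-f(t')|\le(1+o(1))\,|(t-t')/h|^\beta\quad\text{for all }t,t'.\tag{5.20}
$$

**Exchanging the noise.** Fix a sign $\varsigma$, an integer $0\le i<K$ and numbers $A,P\in\{0,1/K,\dots,1\}$. Let $\mathbf b$ have coordinates $b_k=(\psi(i/K)-(k/K)^\beta)_+$ for $0\le k<K$, and put $\mathbf u=\mathbf b/|\mathbf b|$. By monotonicity, $|\mathbf b|\ge e(i/K)$. Define
$$
C_j=\{\varsigma f(t_j)\ge\psi(i/K)-2\delta,\ |\mathbf y_j^-|\ge P-3\delta\},
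$$
$$
D_j=\{|\mathbf z_j|\ge A\},\qquad D_j'=\{\varsigma\langle\mathbf u,\mathbf z_j\rangle\ge A-1/K\}.
$$
The $\chi^2_1$ moment generating function gives $a_n^{-1}\log\mathbb Ee^{a_n\langle t,\mathbf z_j\rangle}\to|t|^2/2$, locally uniformly in $t$. So for $A\ge1/K$,
$$
\mathbb P(D_j)\le e^{-a_n(A^2/2+o(1))},\qquad\mathbb P(D_j')\ge e^{-a_n((A-1/K)^2/2+o(1))},
$$
and the ratio of these bounds tends to zero. There are finitely many choices of $(\varsigma,i,A,P)$. By Lemma 5.1, with probability tending to one the following holds for all choices with $A>0$:
$$
\text{if some }C_j\cap D_j\text{ with }j\in\mathcal J\text{ occurs, then so does some }C_{j'}\cap D'_{j'}\text{ with }j'\in\mathcal J.\tag{5.21}
$$

**Conclusion.** We show that (5.19)–(5.21) are incompatible for large $K$, which proves $\mathbb P(\Omega_n)\to0$.

Choose $j^*$ with $t_{j^*}\le t^*<t_{j^*+1}$. For $u\in((k-1)/K,k/K]$ and $1\le k\le K$, let $w(u)$ be the point of $[0,\psi(u)]$ nearest to $-\varsigma z_{j^*-k}$. By (5.20), $\varsigma\bar f_{j^*-k}\ge\psi(u)-3\delta$. Hence
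$$
0\le w(u)\le|z_{j^*-k}|,\qquad0\le\psi(u)-w(u)\le|y_{j^*-k}|+3\delta.\tag{5.22}
$$
The functions $F_w$, $w\in\mathcal W$, have the common modulus of continuity $C(|u-u'|^{1/2}+|u-u'|^{\beta_1})$. Here and in the rest of this proof, $C$ depends only on $\beta_1$. By the definition of $E_\beta$, there is therefore an $i<K$ with
$$
F_w(i/K)\ge E_\beta-C\sqrt\delta .
$$

Put $j=j^*-i$. Obtain $P$ and $A$ by rounding $(\int_{i/K}^1(\psi-w)^2)^{1/2}$ and $|\mathbf z_j|\wedge1$ down to multiples of $1/K$. By (5.20) and (5.22), $C_j\cap D_j$ occurs and $A\ge A_w(i/K)-1/K$. If $A=0$, then $|\mathbf z_j|<1/K$ and $D_j'$ occurs as well. If $A>0$, apply (5.21). In both cases some $C_{j'}\cap D'_{j'}$ occurs.

On $C_{j'}$, the Hölder bound in (5.20) gives $\varsigma\bar f_{j'+k}\ge b_k-4\delta$ whenever $b_k>0$. Thus
$$
|\mathbf y_{j'}^+|\ge\varsigma\langle\mathbf u,\mathbf y_{j'}^+\rangle\ge|\mathbf b|-4\delta+A-1/K\ge e(i/K)+A_w(i/K)-6\delta .
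$$
Together with $|\mathbf y_{j'}^-|\ge P-3\delta$, this yields
$$
|\mathbf y_{j'}^-|^2+|\mathbf y_{j'}^+|^2\ge F_w(i/K)-C\delta\ge E_\beta-C\sqrt\delta .
$$
Since $E_\beta\ge e_0^2$ is bounded away from zero for $\beta\ge\beta_1$, this contradicts (5.19) once $K$ is large. ∎

### 5.5 Proof of Theorem 3.4

**Upper bound.** Condition on $\sigma$ and normalize it so that $\|\sigma\|_{L^2}=1$. By Lemma 5.4 of Brutsche and Riepl, $\sup\sigma^2$ is then bounded by a constant depending only on $\beta,L_1,L_2$. Put $r=(1+\epsilon_n)c_*\rho_n$, $h=(r/L)^{1/\beta}$ and $a_n=nhr^2/2$. For some $t^*\in J$ and a suitable sign, $g(s)=\pm(\sigma^2_{t^*+hs}-1)/r$ lies in $\mathcal H(\beta,1)$ and has $g(0)\ge1$.

Let $\psi$ vanish outside $[-R_\beta,R_\beta]$. Choose a window $(i,\ell)$ which, in the variable $s$, is an interval $I\supset[-R_\beta,R_\beta]$ of length at most $8R_\beta$. Let $\Pi$ be the operator that averages over its $m_n$ blocks. We claim that
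$$
\|\Pi g\|_{L^2(I)}^2\ge\|\psi\|_{L^2}^2-O\big(m_n^{-1-(\beta\wedge1)}\big).\tag{5.23}
$$

For $\beta\le1$, we have $\Pi g\ge\Pi\psi\ge0$ on the blocks inside $[-1,1]$. The function $\psi$ has total variation two and oscillates by $O(m_n^{-\beta})$ on each block. So both $\|\psi-\Pi\psi\|^2_{L^2(I)}$ and the contribution of the two boundary blocks are $O(m_n^{-1-\beta})$, which gives (5.23).

For $\beta>1$, we use the projection argument of Dümbgen and Spokoiny (2001). Minimality of $\psi$ in a convex set gives $\int\tilde g\psi\ge\|\psi\|_{L^2}^2$ for all $\tilde g\in\mathcal H(\beta,1)\cap L^2(\mathbb R)$ with $\tilde g(0)\ge1$. To pass to $g$, continue it outside $[-R_\beta,R_\beta]$ by its Taylor polynomials of degree $\lfloor\beta\rfloor$, and multiply by a smooth cutoff at scale $T$. The Hölder constant becomes $1+O(T^{\lfloor\beta\rfloor-\beta})$, and a dilation by a factor tending to one restores it. Letting $T\to\infty$ gives $\int g\psi\ge\|\psi\|^2_{L^2}$, so $\|g\|_{L^2(I)}\ge\|\psi\|_{L^2}$.

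Comparison with a Taylor polynomial and equivalence of norms on polynomials give $\sup_I|g'|\le C(1+\|g\|_{L^2(I)})$. Hence $\|g-\Pi g\|_{L^2(I)}^2\le Cm_n^{-2}(1+\|g\|_{L^2(I)}^2)$, and (5.23) follows by orthogonality.

The vector $Y(i,\ell)$ of Section 5.1 has a mean of norm $\sqrt{a_n}\|\Pi g\|_{L^2(I)}$. Its projection onto the direction of that mean has bounded variance. Also $\hat c_n^2=1+O_{\mathbb P}(n^{-1/2})$. By (5.23) and the definition of $c_*$, uniformly over the alternative,
$$
\hat\Psi_n(i,\ell)^{1/2}\ge\sqrt{a_n}\,\|\psi\|_{L^2}-O_{\mathbb P}(1)\ge(1+\epsilon_n)\sqrt{\frac{2\log n}{2\beta+1}}-O_{\mathbb P}(1).
$$
By Theorem 2.1, acceptance forces the left side to be at most $\sqrt{2\log n/(2\beta+1)}+O(1)$. Since $\epsilon_n\sqrt{\log n}\to\infty$, the first assertion follows.

**Lower bound.** This is the calculation of Brutsche and Riepl, with the constant tracked for all $\beta$. Put $\gamma=\epsilon_n/2$ and $h=(c_*\rho_n/L)^{1/\beta}$. Consider $M\asymp1/h$ functions
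$$
\sigma_j^2(t)=1-(1-\gamma)c_*\rho_n\,\psi\big((t-t_j)/h\big),
$$
whose perturbations occupy disjoint sets of sampling intervals in $J$. Since $\|\sigma_j\|_{L^2}^2=1+O(h\rho_n)$ and $h=o(\gamma)$, they belong to $\mathcal A(\beta,L,(1-\epsilon_n)c_*\rho_n)$. Their likelihood ratios $\Lambda^{(j)}$ are independent under $\mathbb P_1$. By (5.2) and Jensen's inequality,
$$
\log\mathbb E_1(\Lambda^{(j)})^{1+\gamma}\le\gamma(1+\gamma)(1-\gamma)^2\frac{\log n}{2\beta+1}+o(1).
$$
For independent centered $V_j$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum V_j|^{1+\gamma}\le2\sum\mathbb E|V_j|^{1+\gamma}$. As $(1+\gamma)(1-\gamma)^2\le1-\gamma$, it gives
$$
\mathbb E_1\Big|\frac1M\sum_j\Lambda^{(j)}-1\Big|^{1+\gamma}\le C\exp\Big(-\frac{\gamma^2\log n}{2\beta+1}+O(\gamma\log\log n)\Big)\to0 .
$$
So the average power of a level $\alpha$ test against the $\sigma_j$ is at most $\alpha+o(1)$. ∎
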